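# Rounding the Distributionally Robust Quadratic Knapsack Problem, Scenario by Scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give approximation guarantees for the binary distributionally robust quadratic knapsack problem with a fixed number of jointly chance-constrained rows. The data are affine in a random vector supported on an ellipsoid of arbitrary dimension, and the weights are nonnegative there. Suppose that in every scenario the items are substitutes and the reward is monotone. A randomized algorithm then solves polynomially many semidefinite programs and returns a list of selections. With high probability, every selection is matched by a listed one that, in every scenario, weighs no more and earns at least $\beta-\epsilon$ times as much, where $\beta\approx0.929$. One list therefore serves all ambiguity sets on the support, with no violation of the chance constraint. Under the Unique Games Conjecture, the ratio $0.93$ is hard to achieve even without uncertainty. For nonnegative linear rewards our ratio is $1-\epsilon$. For nonnegative reward matrices we lose only a constant factor relative to the deterministic problem. Finally, we characterize the families of supports on which linear instances have such lists of polynomial size. They include all convex bodies with bounded self-concordance parameter, and every other family requires exponential size.

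**Key words.** distributionally robust optimization, chance constraints, knapsack problem, semidefinite programming, randomized rounding, self-concordance

**AMS subject classifications.** 90C15, 90C22, 90C27, 68W25

## 1. Introduction.

Consider $n$ items whose symmetric reward matrix $\mathbf R(\xi)$ and weight vectors $\mathbf w_1(\xi),\dots,\mathbf w_M(\xi)$ are affine in a random vector $\xi$. The vector lies in a compact convex set $S\subset\mathbb R^m$, whose points we call scenarios. Its distribution is only known to belong to a set $\mathcal D$. Cheng, Delage, and Lisser [5] proposed the model

$$
\begin{aligned}
(\mathrm{DRSKP})\qquad \underset{\mathbf x\in\{0,1\}^n}{\text{maximize}}\quad&\inf_{F\in\mathcal D}\mathbb E_F\big[u(\mathbf x^T\mathbf R(\xi)\mathbf x)\big]\\
\text{subject to}\quad&\inf_{F\in\mathcal D}\mathbb P_F\big(\mathbf w_j(\xi)^T\mathbf x\le d_j,\ j=1,\dots,M\big)\ge1-\eta ,
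\end{aligned}
$$

where $u$ is a nondecreasing concave utility. For one row, moment information, and an ellipsoidal support, they derived a semidefinite programming (SDP) relaxation. For several independent rows they bounded the relaxed value and rounded the solution heuristically. Their analysis leaves open how good a binary solution one can compute. The relaxation alone does not answer this question well.

*Example* 1.1. Take two items of weight one, capacity one, and rewards $\xi$ and $1-\xi$. Let $\mathcal D$ contain all distributions on $[0,1]$ with mean $1/2$, and let $u(y)=\min(y,1/2)$. Half of each item earns $1/2$ surely, whereas the binary optimum is $1/4$.

The difficulty is that the distribution is chosen after the rounding, so a guarantee in expectation for each fixed scenario is not enough. We instead look for one binary solution that is good in all scenarios at once. Assuming that $M$ is fixed and that the weights are nonnegative on $S$, we prove the following.

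1. On ellipsoids of any dimension, a polynomial list of selections approximately dominates all $2^n$ selections, scenario by scenario. The ratio is $1-\epsilon$ for nonnegative linear rewards and about $0.929$ for monotone rewards with substitution (Theorem 4.3). Up to $\epsilon$, the latter is the best ratio known for the deterministic cardinality-constrained case, where $0.93$ is Unique-Games-hard.
2. For nonnegative reward matrices, any approximation algorithm for the deterministic problem yields such a list, at the loss of a constant factor (Theorem 4.4).
3. These ratios carry over to (DRSKP) when $u(0)\ge0$, with the joint chance constraint satisfied exactly and no independence assumption (Corollary 4.5).
4. The list theorems hold for every *tame* family of supports, a condition implied by a bound on the self-concordance parameter (Theorem 3.4). Every family that is not tame requires exponentially long lists (Theorem 5.1).

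Section 2 discusses earlier work, and section 3 develops the geometry of the support. Section 4 presents the algorithms, section 5 establishes their limits, and section 6 concludes.

*Remark* 1.2. We call an algorithm *efficient* if it uses polynomially many arithmetic operations, Gaussian threshold samples, and solutions of polynomial-size convex programs. These programs involve semidefinite cones, the set $S$, and the cone of affine functions nonnegative on $S$. For ellipsoids they are SDPs. We treat their solutions as exact. The degree of the polynomial may depend on $\epsilon$, $M$, and the family of supports, but not on $m$.

## 2. Prior work.

The moment ambiguity set of [5] comes from Delage and Ye [7]. Xie and Ahmed [24] gave mixed-integer convex reformulations of binary joint chance constraints. Approximation results for chance-constrained knapsacks mostly concern linear rewards and independent or uncorrelated weights. Examples are the scheme of Goyal and Ravi [11], the relaxed schemes of De [6] and of Shabtai, Raz, and Shavitt [22], and the $1/2$-approximation of Kim and Lee [13]. Elbassioni and Nguyen [8] treat quadratic constraints of fixed completely positive rank. We impose no rank or independence condition, and rely on nonnegativity over the support instead.

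Our lists are approximate Pareto sets in the sense of Papadimitriou and Yannakakis [19]. Erlebach, Kellerer, and Pferschy [9] compute such sets for knapsack problems with a fixed number of objectives and constraints. When the number of parameters grows, approximating sets can have superpolynomial size; see, for example, [17]. Here there is a continuum of objectives and constraints, of unbounded dimension.

Conditioning an SDP hierarchy to reduce correlations is due to Barak, Raghavendra, and Steurer [2] and Raghavendra and Tan [20]. We use the Gaussian rounding of [20] and its constant. Related methods were applied to maximum $k$-vertex cover [15], to a fixed number of simultaneous cut objectives [4], and to several cardinality constraints [10]. The matching hardness result is due to Austrin and Stanković [1].

Section 3 uses the sensitivity sampling of Langberg and Schulman [14]. Saunderson [21] showed that sums in a cone can be sparsified to a size governed by its barrier parameter, and enumerating sparse approximations is the method of Barman [3]. Our contributions are the scenario-wise rounding theorems in unbounded dimension and the characterization of the supports that permit them.

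## 3. Supports and scenario-wise domination.

Inequalities between affine functions are meant pointwise on $S$. Let $K$ be the cone of affine functions that are nonnegative on $S$. For $Q\in K$, define the relative norm

$$\|a\|_Q=\inf\{t\ge0:\ -tQ\le a\le tQ\}.$$

For $A\subseteq\{1,\dots,n\}$ with incidence vector $\mathbf x$, we write $r(A)$ and $w_j(A)$ for the affine functions $\mathbf x^T\mathbf R(\cdot)\mathbf x$ and $\mathbf w_j(\cdot)^T\mathbf x$.

**Definition 3.1.** *A set $I$ $\lambda$-dominates $A$ if $r(I)\ge\lambda r(A)$ and $w_j(I)\le w_j(A)$ for all $j$. A $\lambda$-cover is a list of sets in which every $A$ is $\lambda$-dominated by some member.*

### 3.1. Tame families.

Let $a_1,\dots,a_k\in K$ have sum $Q$. Their *share vector* at a scenario with $Q(\xi)>0$ is $(a_i(\xi)/Q(\xi))_{i\le k}$.

**Definition 3.2.** *A family of compact convex sets is tame if for each $\theta>0$ there is a number $N(\theta)$ with the following property. For every $S$ in the family and every finite collection of functions in $K$, at most $N(\theta)$ share vectors can have pairwise $\ell_1$-distances greater than $\theta$.*

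Simplices do not form a tame family, as the coordinate functions show. Neither do cubes, as the functions $\xi_i$ and $1-\xi_i$ show. The algorithms use tameness only through the next lemma.

**Lemma 3.3.** *For a tame family there are constants $T\ge1$ and $C(\theta)$, for $\theta>0$, such that the following holds. Let $Q,a_1,\dots,a_k\in K$, with $s_i=\|a_i\|_Q$ finite. Then, for $t\ge0$,*

$$\sum_i a_i\le tQ\quad\Longrightarrow\quad\sum_i s_i\le tT.\tag{3.1}$$

*Moreover, for any random variables $Z_i\in[-1,1]$,*

$$\mathbb E\Big\|\sum_iZ_ia_i\Big\|_Q\le\theta\sum_is_i+C(\theta)\Big(\sum_{i,h}s_is_h\,|\mathbb E Z_iZ_h|\Big)^{1/2}.\tag{3.2}$$

*Proof.* Discard zero functions and put $s=\sum_i s_i$. For (3.1) we may take $t=1$. Suppose that $s\ge8q^2$ for a positive integer $q$.

Choose $\xi_i$ with $a_i(\xi_i)\ge s_iQ(\xi_i)/2>0$. Draw $i_1,\dots,i_q$ independently with probabilities $s_i/s$, and set $f_l=a_{i_l}/s_{i_l}$ and $\zeta_l=\xi_{i_l}$. For $l'\ne l$, the expectation of $f_{l'}(\zeta_l)/Q(\zeta_l)$ is at most $1/s$. For some draw these ratios therefore sum to at most $1/8$, and then

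$$f_l(\zeta_l)>0,\qquad\sum_{l'\ne l}f_{l'}(\zeta_l)\le\tfrac14f_l(\zeta_l)\qquad(l=1,\dots,q).\tag{3.3}$$

The share vectors of $f_1,\dots,f_q$ at $\zeta_1,\dots,\zeta_q$ have pairwise distances at least $6/5$. Hence $q\le N(1)$, and $T=8(N(1)+1)^2$ works.

For (3.2), apply the definition to $a_1,\dots,a_k$ and $sQ-\sum_i a_i$. A maximal $\theta$-separated set of share vectors comes from a set $\Xi$ of at most $N(\theta)$ scenarios. By maximality,

$$\Big\|\sum_iZ_ia_i\Big\|_Q\le\theta s+\sum_{\xi\in\Xi}\Big|\sum_iZ_i\frac{a_i(\xi)}{Q(\xi)}\Big|.$$

Bounding each absolute value through its second moment gives (3.2) with $C(\theta)=N(\theta)$. ∎

**Theorem 3.4.** *Fix $\nu$. The convex bodies whose cone $K$ has a $\nu$-logarithmically homogeneous self-concordant barrier form a tame family. For this family one can take $T=C(\theta)=\nu$. In particular, ellipsoids form a tame family, with $\nu=2$.*

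*Proof.* Let $Q$ be interior to $K$. The Hessian of the barrier at $Q$ defines an inner product, with norm $|\cdot|$. We use three standard facts [18, Chapter 2]:

- $|a|\le1$ implies $Q\pm a\in K$;
- $|a|\le\langle Q,a\rangle$ for $a\in K$;
- $\langle Q,Q\rangle=\nu$.

The first gives $\|a\|_Q\le|a|$ for every $a$. The other two give $|a|\le\langle Q,a\rangle\le\nu\|a\|_Q$ for $a\in K$. Summing $\|a_i\|_Q\le\langle Q,a_i\rangle$ proves (3.1). Expanding $\mathbb E|\sum_i Z_ia_i|^2$ proves (3.2).

For tameness, let $Q=\sum_i a_i$ with all $a_i\ne0$. Each share vector equals $(\langle a_i,z\rangle)_i$ for some $z$ with $|z|\le1$. The operator $H=\sum_i a_i\otimes a_i/|a_i|$ has trace at most $\nu$, and the Cauchy–Schwarz inequality gives

$$\Big(\sum_i|\langle a_i,z-z'\rangle|\Big)^2\le\nu\,\langle H(z-z'),z-z'\rangle .$$

At most $8\nu^2/\theta^2$ eigenvalues of $H$ exceed $\theta^2/(8\nu)$. If the projections of $z$ and $z'$ on the corresponding eigenspaces are within $\theta/(2\nu)$, the right side is at most $\theta^2/4+\theta^2/2$. A volume comparison yields $N(\theta)\le(1+4\nu/\theta)^{8\nu^2/\theta^2}$.

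If $Q$ is on the boundary of $K$, add a positive constant to it and let the constant tend to zero. In the tameness argument, treat this constant as one more function. Finally, for an ellipsoid $K$ is a Lorentz cone, with barrier $-\log(a_0^2-\|\bar a\|_2^2)$. ∎

If $S$ itself has a $\nu$-self-concordant barrier, the theorem applies with parameter $O(\nu)$, by passing to the conic hull and its dual [18]. It thus covers products and full-dimensional intersections of boundedly many ellipsoids, as well as all bodies of bounded dimension.

### 3.2. Sampling.

From here through section 4, $S$ belongs to a fixed tame family.

**Lemma 3.5.** *For every $\epsilon\in(0,1)$ there are $\delta>0$ and $k(\epsilon)$ with the following properties.*

(a) *Let $a_i\in K$ satisfy $\|a_i\|_Q\le\delta$, and let $x_i$ be independent Bernoulli variables with means $p_i$. If $\sum_i p_ia_i\le3Q$, then $\mathbb E\|\sum_i(x_i-p_i)a_i\|_Q\le\epsilon$.*

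(b) *Let $Q=a_1+\dots+a_q$ with $a_i\in K$. There are a set $I$ of at most $k(\epsilon)$ indices and integers $1\le t_i\le q$ such that*

$$(1-\epsilon)Q\le(1-\epsilon/2)\sum_{i\in I}t_ia_i\le Q.$$

*Proof.* (a) By symmetrization, the expectation is at most $2\mathbb E\|\sum_i\sigma_ix_ia_i\|_Q$, where the $\sigma_i$ are independent random signs. Put $s=\sum_i x_i\|a_i\|_Q$, so that $\mathbb Es\le3T$ by (3.1). Applying (3.2) conditionally on $x$ gives the bound

$$2\mathbb E\big[\theta s+C(\theta)\sqrt{\delta s}\big]\le6\theta T+2C(\theta)\sqrt{3\delta T}.$$

Choose first $\theta$ and then $\delta$.

(b) Take $\delta$ from (a) for accuracy $\epsilon/6$. Let $t_i$ be the largest integer in $[1,q]$ with $t_i\|a_i\|_Q\le\delta$, or $1$ if there is none. Put each $i$ in $I$ independently with probability $1/t_i$. Since $1/t_i\le1/q+2\|a_i\|_Q/\delta$, we have $\mathbb E|I|\le1+2T/\delta$.

Part (a), applied to the functions $t_ia_i$ with $t_i>1$, gives $\mathbb E\|\sum_{i\in I}t_ia_i-Q\|_Q\le\epsilon/6$. By Markov's inequality, some outcome has $|I|\le3+6T/\delta$ and error at most $\epsilon/2$. ∎

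## 4. Multidimensional knapsack problem.

*Assumption* 4.1. The number $M$ is fixed, every weight $w_{ji}$ lies in $K$, and one of the following holds.

- **Substitutes.** The functions $c_i=R_{ii}$ and $b_{ih}=-R_{ih}$, for $i\ne h$, lie in $K$. For some $\gamma\in[0,1/2]$ we have $\sum_{h\ne i}b_{ih}\le\gamma c_i$ for all $i$.
- **Complements.** Every $R_{ih}$ lies in $K$.

The case $\gamma=0$ is that of linear rewards. The case $\gamma=1/2$ says exactly that the reward is monotone and submodular in every scenario.

### 4.1. Reduction to small items.

Fix a set $A$. For complements, define $c_i=2\sum_{h\in A}R_{ih}$; these functions appear only in the analysis. Write $c(B)=\sum_{i\in B}c_i$. In both cases,

$$c(A)\le2r(A),\qquad r(A\setminus B)\ge r(A)-c(B)\quad\text{for }B\subseteq A.\tag{4.1}$$

**Lemma 4.2.** *Let $0<\epsilon\le1/8$, and let $\delta>0$ be any sufficiently small constant. Under Assumption 4.1 one can efficiently list tuples $(G,Q,W_1,\dots,W_M)$, with $Q,W_j\in K$, that have the following property. For every $A$ there are a listed tuple with $G\subseteq A$ and a set $A'\subseteq A\setminus G$ such that, for all $j$,*

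$$(1-\epsilon/4)\,r(A)\le Q\le r(A),\qquad w_j(G)+W_j\le w_j(A),\tag{4.2a}$$

$$r(G\cup A')\ge(1-4\epsilon)Q,\qquad c(A')\le3Q,\qquad w_j(A')\le(1-\epsilon/4)W_j,\tag{4.2b}$$

$$c_i\le2\delta Q,\qquad w_{ji}\le2\delta W_j\qquad(i\in A').\tag{4.2c}$$

*Proof.* Put $Q^0=r(A)$. By (3.1) and (4.1), $\sum_{i\in A}\|c_i\|_{Q^0}\le2T$. Let $G_0$ consist of the at most $2T/\delta$ items of $A$ with $\|c_i\|_{Q^0}>\delta$. Given $G_t$, define

$$B_t=\{i\in A\setminus G_t:\ \|w_{ji}\|_{w_j(A\setminus G_t)}>\delta\text{ for some }j\},\qquad G_{t+1}=G_t\cup B_t .$$

By (3.1), $|B_t|\le MT/\delta$. The sets $B_t$ are disjoint, so $c(B_t)\le\epsilon Q^0$ for some $t<\lceil2T/\epsilon\rceil$. Set $G=G_t$, $W_j^0=w_j(A\setminus G)$, and $A_1=A\setminus G_{t+1}$. Then $|G|$ is bounded by a constant, and each $i\in A_1$ has $c_i\le\delta Q^0$ and $w_{ji}\le\delta W_j^0$.

Form $D\subseteq A_1$ by taking each item independently with probability $\epsilon$. For small $\delta$, Lemma 3.5(a) provides an outcome with

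$$\|c(D)-\epsilon c(A_1)\|_{Q^0}+\sum_j\|w_j(D)-\epsilon w_j(A_1)\|_{W_j^0}\le\epsilon/2 .$$

Let $A'=A_1\setminus D$. Then $w_j(A')\le(1-\epsilon/2)W_j^0$, and (4.1) gives $r(G\cup A')\ge(1-4\epsilon)Q^0$.

Each $W_j^0$ is a sum of weights $w_{ji}$. Likewise, $Q^0$ is a sum of at most $n^2$ functions from a known collection in $K$. For complements these are the $R_{ih}$. For substitutes we use

$$r(A)=\sum_{i\in A}\Big(c_i-\sum_{h\ne i}b_{ih}\Big)+\sum_{i\in A,\,h\notin A}b_{ih}.$$

By Lemma 3.5(b), a polynomial catalog of sparse combinations contains $Q$ and $W_j$ with $(1-\epsilon/4)Q^0\le Q\le Q^0$ and $(1-\epsilon/4)W_j^0\le W_j\le W_j^0$. These satisfy (4.2). We list all sets $G$ of the bounded size together with all choices from the catalog. ∎

### 4.2. Semidefinite programming approximation for substitutes.

Let $x_1,x_2$ be nonconstant Bernoulli variables, and let $g_1,g_2$ be standard jointly normal variables with the same correlation coefficient. Put $\hat x_i=\mathbb 1\{g_i\le\Phi^{-1}(\mathbb Ex_i)\}$, where $\Phi$ is the standard normal distribution function. Let $\alpha$ be the largest constant such that, for all such pairs,

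$$\mathbb P(\hat x_1\ne\hat x_2)\ge\alpha\,\mathbb P(x_1\ne x_2).\tag{4.3}$$

This is the constant of Raghavendra and Tan, whose numerically computed value is $\alpha\approx0.858$ [20, 1]. Define

$$\beta_\gamma=1-\gamma(1-\alpha),$$

so that $\beta_0=1$ and $\beta_{1/2}\approx0.929$.

**Theorem 4.3.** *Let $S$ belong to a tame family, and let Assumption 4.1 hold with substitutes. For every fixed $\epsilon>0$, an efficient randomized algorithm returns a list that is a $(\beta_\gamma-\epsilon)$-cover with probability at least $1-2^{-n}$. The length of the list is bounded by a polynomial in $n$ alone. For the supports of Theorem 3.4, the exponent of the running time is polynomial in $\nu$, $M$, and $1/\epsilon$.*

The algorithm uses constants $\tau\le1/20$, $\delta$, and $\ell$, which are chosen in the proof. A *conjunction* is a product of literals $x_i$ or $1-x_i$. Polynomials are reduced modulo $x_i^2=x_i$, and a binary vector is identified with its support.

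**Algorithm 1.** For each tuple of Lemma 4.2, do the following.

- *Relaxation.* Let $U$ be the set of items outside $G$ that satisfy (4.2c). Write the conditions (4.2b), with $x\in\{0,1\}^U$ in place of $A'$, in the form $P(x)\in K$. Each $P$ has degree at most two. Find a linear functional $\mathcal L$ on polynomials of degree at most $2\ell+4$ with
$$\mathcal L(1)=1,\qquad\mathcal L(f^2)\ge0,\qquad\mathcal L(\chi P)\in K$$
for all $f$ of degree at most $\ell+2$, all these $P$, and all conjunctions $\chi$ of at most $\ell$ literals. Skip the tuple if there is none.
- *Conditioning.* For each such $\chi$ with $\mathcal L(\chi)>0$, put $\mathcal L_\chi(f)=\mathcal L(\chi f)/\mathcal L(\chi)$, $p_i=\mathcal L_\chi(x_i)$, and $\Gamma_{ih}=\mathcal L_\chi(x_ix_h)-p_ip_h$.
- *Rounding.* Let $\rho_{ii}=1$. For $i\ne h$, let $\rho_{ih}=\Gamma_{ih}/\sqrt{\Gamma_{ii}\Gamma_{hh}}$ if $p_i,p_h\in[\tau,1-\tau]$, and $\rho_{ih}=0$ otherwise. Draw $g\sim\mathcal N(0,\rho)$, put $\hat x_i=\mathbb 1\{g_i\le\Phi^{-1}(p_i)\}$, and add $G\cup\hat x$ to the list. Make $2n$ independent draws for each $\chi$.

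Since $\chi^2=\chi$, the matrix $\Gamma$ is positive semidefinite, and hence so is $\rho$. For the same reason, $\mathcal L_\chi$ defines a true distribution on each pair of variables.

*Proof of Theorem* 4.3. We prove the ratio $\beta_\gamma-5\epsilon$ for $\epsilon\le1/8$, which suffices. Fix $A$ and its tuple. Evaluation at $A'$ is a feasible functional, so the algorithm finds some $\mathcal L$.

*Step 1: choice of $\chi$.* Put

$$s_i=\|c_i\|_Q+\sum_j\|w_{ji}\|_{W_j}\le2(M+1)\delta,\qquad B=(M+3)T.$$

The constraints on $\mathcal L$ and (3.1) give $\sum_i s_ip_i\le B$ for every admissible $\chi$. We claim that some $\chi$ satisfies

$$\sum_is_i\Gamma_{ih}^2\le B/\ell\qquad\text{for all }h\in U.\tag{4.4}$$

Start from $\chi=1$. If (4.4) fails at $h$, then $0<p_h<1$. Conditioning on the value of $x_h$ raises $\sum_i s_ip_i^2$, on average, by

$$\sum_i\frac{s_i\Gamma_{ih}^2}{p_h(1-p_h)}>B/\ell.$$

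Append a literal that achieves at least this increase. Since $\sum_i s_ip_i^2$ stays in $[0,B]$, this cannot happen $\ell$ times, which proves the claim.

Fix such a $\chi$. Call $i$ *heavy* if $p_i\ge\tau$, and *light* otherwise. The set $H$ of heavy items has $\sum_{i\in H}s_i\le B/\tau$. For $i\ne h$ we have $|\rho_{ih}|\le2|\Gamma_{ih}|/\tau$. Thus (4.4) and the Cauchy–Schwarz inequality give

$$\Delta:=\sum_{i,h\in H}s_is_h|\rho_{ih}|\le\frac{2(M+1)\delta B}{\tau}+\frac{2B^2}{\tau^{5/2}\sqrt\ell}.\tag{4.5}$$

*Step 2: expectations.* The rounding preserves the marginals $p_i$, so $\mathbb Ew_j(\hat x)\le(1-\epsilon/4)W_j$.

For $i\in U$, put $c_i'=c_i-2\sum_{h\in G}b_{ih}$ and $e_i=\sum_{h\in U\setminus\{i\}}b_{ih}$. Since $\gamma\le1/2$, we have $0\le c_i'\le c_i$ and $e_i\le\gamma c_i'$. With sums over $U$,

$$
\begin{aligned}
r(G\cup x)&=r(G)+\sum_ic_i'x_i-\sum_{i<h}2b_{ih}x_ix_h\\
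&=r(G)+\sum_i(c_i'-e_i)x_i+\sum_{i<h}b_{ih}(x_i-x_h)^2 .
\end{aligned}\tag{4.6}
$$

Let $y_{ih}=\mathcal L_\chi((x_i-x_h)^2)$. We claim that $\mathbb P(\hat x_i\ne\hat x_h)\ge\alpha y_{ih}$. If both marginals lie in $[\tau,1-\tau]$, this is (4.3). If $p_i<\tau$, the two rounded variables are independent, and

$$p_i+p_h-2p_ip_h\ge(1-2\tau)(p_i+p_h)\ge\alpha y_{ih}.$$

The case $p_i>1-\tau$ follows by complementing both variables.

Put $\bar r=\mathcal L_\chi(r(G\cup x))$ and $Y=\sum_{i<h}b_{ih}y_{ih}$. We have $Y\le\sum_i p_ie_i$ and $\gamma(c_i'-e_i)\ge(1-\gamma)e_i$. The second line of (4.6) therefore gives $\gamma\bar r\ge(1-\gamma)Y+\gamma Y=Y$. Consequently

$$\mathbb E\,r(G\cup\hat x)\ge\bar r-(1-\alpha)Y\ge\beta_\gamma\bar r\ge\beta_\gamma(1-4\epsilon)Q.\tag{4.7}$$

*Step 3: concentration over all scenarios.* Define

$$D=\|r(G\cup\hat x)-\mathbb E\,r(G\cup\hat x)\|_Q+\sum_j\|w_j(\hat x)-\mathbb Ew_j(\hat x)\|_{W_j}.$$

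Since $\sum_h2b_{ih}\le c_i\le s_iQ$, (3.1) gives

$$\sum_h\|2b_{ih}\|_Q\le Ts_i.\tag{4.8}$$

We split the terms of the weights, and of the first line of (4.6), into three groups.

(i) *Linear terms of light items.* These form $M+1$ sums of independent terms. By Lemma 3.5(a), their contribution to $\mathbb ED$ tends to zero with $\delta$, uniformly over instances.

(ii) *Products involving a light item.* Here $\mathbb E\hat x_i\hat x_h=p_ip_h\le\tau(p_i+p_h)$. By the triangle inequality and (4.8), these terms contribute at most $2\tau TB$.

(iii) *Terms involving only heavy items.* These form $M+1$ linear sums and one quadratic sum. For $E\subseteq H$ of size one or two, $\hat x_E=\prod_{i\in E}\hat x_i$ is the indicator of a Gaussian orthant event. By Plackett's identity, the derivative of an orthant probability with respect to one correlation $\rho$ lies between $0$ and $1/(2\pi\sqrt{1-\rho^2})$. Interpolate linearly between the covariance matrix of $(g_E,g_{E'})$ and its block-diagonal part. This gives

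$$|\operatorname{Cov}(\hat x_E,\hat x_{E'})|\le\frac1{2\pi}\sum_{i\in E,\,h\in E'}|\arcsin\rho_{ih}|\le\sum_{i\in E,\,h\in E'}|\rho_{ih}| .$$

Singular cases, including overlapping $E$ and $E'$, follow by continuity. In each of the $M+2$ sums, the norms of the coefficients involving item $i$ total at most $Ts_i$. By (3.2), each sum contributes at most

$$\theta TB/\tau+C(\theta)T\sqrt\Delta .$$

Now choose $\tau$, then $\theta$, and finally $\delta$ and $\ell$, using (4.5), so that $\mathbb ED\le\epsilon/8$ and Lemma 4.2 applies. These choices depend only on $\epsilon$, $M$, and the family.

*Step 4: conclusion.* With probability at least $1/2$, we have $D\le\epsilon/4$. In that event, (4.2a) and (4.7) give

$$w_j(G\cup\hat x)\le w_j(G)+W_j\le w_j(A),\qquad r(G\cup\hat x)\ge(\beta_\gamma-5\epsilon)\,r(A).$$

All $2n$ draws fail with probability at most $4^{-n}$. A union bound over $A$ proves the cover property.

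The numbers of tuples and conjunctions are polynomial in $n$, and the programs have polynomial size. If $T=C(\theta)=\nu$, then $1/\tau$, $1/\theta$, $1/\delta$, $\ell$, $|G|$, and $k(\epsilon/4)$ can all be taken polynomial in $\nu$, $M$, and $1/\epsilon$. ∎

### 4.3. Complementary items.

With complements, the deterministic problem already contains densest $k$-subgraph, for which no constant ratio is known. Taylor [23] achieves $\Omega(n^{-2/5-\epsilon})$. The next theorem transfers any such guarantee.

**Theorem 4.4.** *Let $S$ belong to a tame family, and let Assumption 4.1 hold with complements. Suppose we have a $\lambda$-approximation algorithm for the deterministic one-row quadratic knapsack problem with nonnegative data and at most $n$ items. With polynomially many calls to it, one can efficiently compute a $\kappa\lambda$-cover. The constant $\kappa>0$ depends only on $M$ and the family.*

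*Proof.* Let $k=k(1/2)$. Apply Lemma 4.2 with $\epsilon=1/8$ and $\delta\le1/(8Mk)$. We describe the procedure for the tuple belonging to $A$. It is run on every tuple, and abandoned if (4.9) below fails.

Let $U$ consist of the items outside $G$ with $w_{ji}\le2\delta W_j$ for all $j$. Give $i\in U$ the size $s_i=\sum_j\|w_{ji}\|_{W_j}\le1/(4k)$, and give the items of $G$ size zero. By (3.1), $A'$ has size at most $MT$, and $\sum_{i,h\in G\cup A'}\|R_{ih}\|_Q\le2T$.

Given $\xi$ with $Q(\xi)>0$, call an entry *active* if $\|R_{ih}\|_Q\,Q(\xi)\le8TR_{ih}(\xi)$. At $\xi$, the inactive entries within $G\cup A'$ total at most $Q(\xi)/4$. By (4.2b), the active ones total at least $Q(\xi)/4$.

Run the deterministic algorithm on $G\cup U$ with these sizes, capacity $MT$, and the active entries evaluated at $\xi$. Let $Y$ be its output and $f\in K$ the sum of the active entries within $Y$. Then

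$$f(\xi)\ge\lambda Q(\xi)/4.\tag{4.9}$$

The function $q=fQ(\xi)/f(\xi)$ therefore satisfies

$$q(\xi)=Q(\xi),\qquad q\le8TQ,\qquad q\le(4/\lambda)\,r(Y).$$

Generate $q_1,q_2,\dots$ in this way, each time choosing a scenario $\xi_l$ with $\sum_{l'<l}q_{l'}(\xi_l)<Q(\xi_l)$. Stop when there is none. After $t$ steps, the sum $P=q_1+\dots+q_t$ satisfies $P(\xi_l)\le8T(t-l+1)Q(\xi_l)$. By (3.1),

$$T\ge\sum_{l\le t}\|q_l\|_P\ge\sum_{l\le t}\frac1{8T(t-l+1)}\ge\frac{\ln t}{8T}.$$

Hence the procedure stops at some $t\le e^{8T^2}$. Let $Z$ be the union of the outputs, without $G$. It has size at most $tMT$, and $r(G\cup Z)\ge\lambda Q/(4t)$.

Split $Z$ greedily into $v\le4ktMT+1$ parts of size at most $1/(2k)$. Together with $G$, these parts divide $r(G\cup Z)$ into $(v+1)^2$ block sums. By Lemma 3.5(b), some $k$ or fewer blocks total at least $r(G\cup Z)/(2(v+1)^2)$.

Let $I$ be the union of $G$ and the at most $2k$ parts involved in those blocks. Its size is at most one, so $w_j(I)\le w_j(G)+W_j\le w_j(A)$. Moreover,

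$$r(I)\ge\frac{\lambda\, r(A)}{16t(v+1)^2}.$$

It suffices to list all unions of $G$ with at most $2k$ parts. ∎

### 4.4. The distributionally robust model.

Following [5], let $\mathcal D(S,\mu,\Sigma)$ be the set of distributions on $S$ with mean $\mu\in\operatorname{int}S$ and covariance matrix at most $\Sigma\succ0$.

**Corollary 4.5.** *Suppose that (DRSKP) is feasible, Assumption 4.1 holds, and $u$ is nondecreasing and concave with $u(0)\ge0$. Let $0<\lambda\le1$.*

(a) *For every nonempty set $\mathcal D$ of distributions on $S$, a $\lambda$-cover contains a feasible solution with at least $\lambda$ times the optimal value.*

(b) *If $S$ is an ellipsoid, $\mathcal D=\mathcal D(S,\mu,\Sigma)$, and $u$ is piecewise linear, that solution can be found with two SDPs per member of the cover. In this case (DRSKP) has an efficient randomized $(\beta_\gamma-\epsilon)$-approximation for substitutes, and an approximation scheme for linear rewards.*

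*Proof.* Let $I$ $\lambda$-dominate an optimal $A$. The set $I$ fits in every scenario in which $A$ fits, so it is feasible. Also $u(r(I))\ge u(\lambda r(A))\ge\lambda u(r(A))$ pointwise. This proves (a).

For (b), the worst-case utility of a fixed selection is the value of an SDP [5, Corollary 3.6]. The joint constraint can be tested by a standard moment argument (cf. [12]), which we include.

Let $J$ be the set of rows that $I$ violates somewhere on $S$. Maximize $\sum_{j\in J}\pi_j$ over $\pi_j\ge0$ and $z_j\in\pi_jS$, for $j\in J\cup\{0\}$, subject to

$$\sum_j\pi_j=1,\qquad\sum_jz_j=\mu,\qquad\sum_j\frac{(z_j-\pi_j\mu)(z_j-\pi_j\mu)^T}{\pi_j}\preceq\Sigma,$$

and $\pi_j\,w_j(I)(z_j/\pi_j)\ge\pi_jd_j$ for $j\in J$. Terms with $\pi_j=0$ are read as zero. Schur complements make this an SDP.

Given $F\in\mathcal D$, partition $S$ by the first violated row, and replace each cell by its conditional mean. This gives a feasible point whose objective value is the violation probability.

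Conversely, a feasible point describes a distribution in $\mathcal D$ with atoms $z_j/\pi_j$. Some feasible point makes all row inequalities strict: put a small mass on a violating scenario for each row, and the rest near $\mu$. Convex combinations with this point show that the SDP value is a limit of violation probabilities. Thus $I$ is feasible exactly when the value is at most $\eta$. ∎

Part (a) also applies to a single known distribution, to Wasserstein balls, and to sets defined by independence. Only the final selection from the list depends on $\mathcal D$, $u$, $\eta$, and the capacities.

## 5. Limits of the results.

### 5.1. Tameness is necessary.

We use a theorem of Mendelson and Vershynin [16]. A class of $[0,1]$-valued functions *$t$-shatters* a set $V$ if there are levels $h_i$, $i\in V$, with the following property: for each $A\subseteq V$, some function $f$ in the class has $f(i)\ge h_i+t$ on $A$ and $f(i)\le h_i$ on $V\setminus A$. The theorem provides absolute constants $c_0,c_1>0$ such that, for any probability measure and $0<t<1$, a $t$-separated subset of the class in $L_2$ has at most $(2/t)^{c_1v}$ members. Here $v$ is the largest size of a $c_0t$-shattered set.

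**Theorem 5.1.** *Consider instances with $M=1$, nonnegative weights, and nonnegative linear rewards, over a given family of supports. If the family is tame, then for every $\epsilon>0$ all instances have $(1-\epsilon)$-covers of size polynomial in $n$. Otherwise there is an $\epsilon>0$ such that, for every $n$, some instance has no $(1-\epsilon)$-cover with fewer than $e^{n/8}$ members.*

*Proof.* The first claim follows from Theorem 4.3. For the second we use unit weights, so that $I$ can dominate $A$ only if $|I|\le|A|$.

Suppose first that (3.1) fails for every $T$. The proof of Lemma 3.3 then gives $f_1,\dots,f_n$ satisfying (3.3). Use them as rewards. If $I$ $\frac12$-dominates $A$, evaluation at $\zeta_l$ shows that every $l\in A$ belongs to $I$. Hence $I=A$, and the cover has $2^n$ members.

Now suppose that (3.1) holds for some $T$. Since the family is not tame, there is a $\theta\in(0,1)$ for which arbitrarily large $\theta$-separated sets of share vectors exist. For the corresponding nonzero functions $a_i$, put $Q=\sum_i a_i$, $s_i=\|a_i\|_Q$, and

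$$f_\xi(i)=\frac{a_i(\xi)}{s_iQ(\xi)}\in[0,1].$$

Give index $i$ probability proportional to $s_i$. The separated share vectors yield functions $f_\xi$ that are $(\theta/T)$-separated in $L_1$, and hence in $L_2$. By the cited theorem, for every $n$ some such class $t$-shatters $n$ indices, where $t=c_0\theta/T$. The levels lie in $[0,1]$.

Take these indices as items, with rewards $c_i=a_i/s_i+(1-h_i)Q\in K$. For each $A$ there is a scenario at which $c_i/Q$ lies in $[1+t,2]$ on $A$ and is at most $1$ elsewhere. If $I$ $(1-\epsilon)$-dominates $A$, then at this scenario

$$2\epsilon n\ge\frac{c(A)-c(I)}Q\ge(1+t)|A\setminus I|-|I\setminus A|\ge\frac t2\,|A\triangle I| .$$

With $\epsilon=t/16$ we get $|A\triangle I|\le n/4$. By Hoeffding's inequality, each $I$ serves at most a fraction $e^{-n/8}$ of all sets $A$. ∎

This theorem concerns covers. A particular model on a support outside the tame class may still be approximable by other means.

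### 5.2. Computational hardness.

**Proposition 5.2.** *Consider (DRSKP) with $M=1$, $u(y)=y$, and $\mathcal D=\mathcal D(S,\mu,\Sigma)$.*

(a) *Under the Unique Games Conjecture, the ratio $0.93$ is NP-hard for substitutes with $\gamma=1/2$, even with deterministic data.*

(b) *For polyhedral supports, with $\eta$ part of the input, the ratio $n^{-1+\epsilon}$ is NP-hard for every $\epsilon>0$, even with unit linear rewards and nonnegative weights.*

*Proof.* (a) Given a graph, take unit weights, capacity $k$, and the reward $\sum_{\{i,h\}}(x_i+x_h-x_ix_h)$, summed over its edges. This is maximum $k$-vertex cover, and $\gamma=1/2$. Austrin and Stanković [1] prove that it is Unique-Games-hard beyond a constant $0.929\ldots$.

(b) Given a graph with $m$ edges, let $S=\{\xi\in\mathbb R_+^m:\sum_e\xi_e\le1\}$. Let $\mu$ be its barycenter, $\Sigma$ the identity, and $\eta<1/(m+1)$. Give vertex $i$ the weight $\sum_{e\ni i}\xi_e$, and take capacity one. Independent sets fit in every scenario. The uniform distribution on the vertices of $S$ belongs to $\mathcal D$ and excludes all other sets. The claim follows from the hardness of maximum independent set [25]. ∎

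## 6. Conclusions.

With a fixed number of rows and nonnegative weights, ambiguity on an ellipsoid of any dimension costs little in approximation ratio. Linear rewards admit an approximation scheme, monotone rewards with substitution retain the ratio of about $0.929$, and nonnegative reward matrices lose a constant factor. The reason is that a short list dominates all selections in every scenario. For linear instances, tameness is exactly the condition under which such lists exist.

The exponents in our running times and the loss in Theorem 4.4 are large, and we make no claim of practical speed. We have not treated reward matrices that mix substitution with complementarity. It also remains to determine how far covariance information can replace tameness on supports such as boxes.
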